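\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\textbf{The Kotlarski theorem for noncommutative groups}}

\centerline{\textbf{and amenability}}

\bigskip

\begin{quote}\small
Let $\xi_1,\xi_2,\xi_3$ be independent random variables with values in a second countable locally compact group $G$. When $G$ is Abelian and the characteristic functions have no zeros, the distribution of $(\xi_3^{-1}\xi_1,\xi_3^{-1}\xi_2)$ determines the distributions of the $\xi_j$ up to a common shift. On a general group we study this statement in the class of distributions whose Fourier transform is injective and has dense range in every irreducible unitary representation. We prove that it is valid on a Lie group, or on a connected group, if and only if the identity component is amenable. In particular it fails on ${\rm SL}(2,\R)$. If two of the three variables are identically distributed, it is valid, in the same class, on every $G$.
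\end{quote}

\bigskip

\centerline{\bf 1. Introduction}

\bigskip

The following theorem is due to I.~Kotlarski \cite{K}.

\medskip

{\bf Theorem A}. {\it Suppose that real random variables $\xi_1,\xi_2,\xi_3$ are independent and that their characteristic functions have no zeros. Then their distributions can be recovered, apart from a common shift, from the joint distribution of $\xi_1-\xi_3$ and $\xi_2-\xi_3$.}

\medskip

C.R.~Rao \cite{CRR} replaced the two differences by general linear forms. The differences themselves make sense on any group, and B.L.S.~Prakasa Rao \cite{PR} obtained the next result.

\medskip

{\bf Theorem B}. {\it Theorem A remains true for random variables with values in a second countable locally compact Abelian group.}

\medskip

G.M.~Feldman \cite{F} extended C.R.~Rao's theorem to these groups, with Theorem B as a special case; see also \cite{F2}. All these proofs divide one characteristic function by another.

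For noncommutative groups, the results known to us concern identically distributed variables. A.L.~Rukhin \cite{Ru} gave conditions, for compact groups and groups of plane motions, under which the distribution of a maximal invariant characterizes a family with a group parameter. For three variables with a common density this is the problem of recovering a function from its triple correlation. On a compact group the recovery is possible if all Fourier coefficients are invertible matrices (R.~Kakarala \cite{Ka}, F.~Smach et al.\ \cite{S}). The paper \cite{S} also treats certain noncompact groups whose irreducible representations are finite-dimensional. On the Heisenberg group or on ${\rm SL}(2,\R)$, however, the Fourier transform of a density is a compact operator, so in infinite dimension it has no bounded inverse.

In this paper we describe all Lie groups and all connected groups on which Theorem B is valid, with the absence of zeros understood as injectivity. They are exactly the groups with amenable identity component (Theorem \ref{th1}). The main step is a counterexample on the universal covering group of ${\rm SL}(2,\R)$ (Theorem \ref{th3}). We also show that, in the same class of distributions, no condition on the group is needed when two of the variables are identically distributed (Theorem \ref{th2}).

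All groups are locally compact and second countable. We write $G_0$ for the identity component of $G$, and integrate with respect to a left Haar measure. A group is called a SIN group if its identity has a base of conjugation invariant neighbourhoods. Abelian, compact and discrete groups are of this kind. The set of probability distributions on $G$ is ${\rm M}^1(G)$, and $E_g$ is the unit mass at $g$. For a unitary representation $\pi$ and a finite measure $\mu$ put $\pi(\mu)=\int\pi(g)\,d\mu(g)$. The left regular representation is $\lambda$, so that
$$
\lambda(\mu)\varphi(x)=(\mu*\varphi)(x)=\int\varphi(y^{-1}x)\,d\mu(y).
$$

We call $\mu\in{\rm M}^1(G)$ {\it nonsingular} if $\pi(\mu)$ is injective and has dense range for every irreducible $\pi$. On an Abelian group this says that the characteristic function has no zeros. Distributions with an atom of mass greater than $1/2$ and symmetric heat kernels are nonsingular. By decomposition into a direct integral, the same two properties then hold for every unitary representation in a separable space. Hence continuous homomorphisms take nonsingular distributions to nonsingular ones.

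Let $\xi_1,\xi_2,\xi_3$ be independent with distributions $\mu_j$, and let $\eta_1,\eta_2,\eta_3$ be independent with distributions $\nu_j$. We consider the condition
\begin{equation}\label{main}
(\xi_3^{-1}\xi_1,\ \xi_3^{-1}\xi_2)\ \mbox{ and }\ (\eta_3^{-1}\eta_1,\ \eta_3^{-1}\eta_2)\ \mbox{ are identically distributed.}
\end{equation}
It means that ${\bf E}\Phi(\xi_1,\xi_2,\xi_3)={\bf E}\Phi(\eta_1,\eta_2,\eta_3)$ for all bounded Borel $\Phi$ invariant under simultaneous left shifts. In particular it is symmetric in the three indices. We say that {\it the Kotlarski theorem is valid on $G$} if, for nonsingular $\mu_j$ and $\nu_j$, condition (\ref{main}) implies
\begin{equation}\label{shift}
\nu_j=E_g*\mu_j,\quad j=1,2,3,\quad\mbox{for some } g\in G.
\end{equation}

\bigskip

\centerline{\bf 2. Proof of the main theorem}

\bigskip

\begin{theorem}\label{th1}
Let $G$ be a Lie group, a connected group or, more generally, a group for which $G/G_0$ is a SIN group. The Kotlarski theorem is valid on $G$ if and only if $G_0$ is amenable.
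\end{theorem}

The necessity rests on Theorem \ref{th3} of Section 3. The sufficiency comes from the following statement.

\begin{theorem}\label{th2}
Let $\mu_j$ and $\nu_j$ be nonsingular distributions on a group $G$ which satisfy $(\ref{main})$. Then $(\ref{shift})$ holds in each of the following cases:

$(I)$ two of the distributions $\mu_j$ coincide;

$(II)$ there are closed normal subgroups $G=N_0\supset N_1\supset\dots\supset N_r=\{e\}$ of $G$ such that all $N_i/N_{i+1}$ are SIN groups.
\end{theorem}

Functions in this section are real. Taking $\Phi(y_1,y_2,y_3)=\int\prod_j\varphi_j(y_j^{-1}x)\,dx$, we see that (\ref{main}) gives
\begin{equation}\label{tri}
\int_G\prod_{j=1}^3(\mu_j*\varphi_j)\,dx=\int_G\prod_{j=1}^3(\nu_j*\varphi_j)\,dx
\end{equation}
whenever two of the $\varphi_j$ lie in $C_c(G)$ and the third is bounded and continuous. If the third one equals $1$, this becomes
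\begin{equation}\label{pair}
\lambda(\mu_i)^*\lambda(\mu_j)=\lambda(\nu_i)^*\lambda(\nu_j),\quad i\ne j.
\end{equation}
The proof of Theorem \ref{th2} uses two lemmas.

\begin{lemma}\label{l1}
Let $\mu,\nu\in{\rm M}^1(G)$, and let $\lambda(\mu)$ have dense range. Let $V$ be a linear isometry of $L^2(G)$ into itself such that $V\lambda(\mu)=\lambda(\nu)$ and
$$
\int uf_1f_2\,dx=\int Vu\cdot Vf_1\cdot Vf_2\,dx,\quad u\in\mu*C_c(G),\ \ f_1,f_2\in L^2(G).
$$
Then $V=\lambda(g)$ for some $g\in G$.
\end{lemma}

{\bf Proof}. The functions $u\in\mu*C_c(G)$ and their images $Vu$ lie in $C_0(G)\cap L^2(G)$, and on these functions $V$ commutes with right shifts. By assumption $V^*(Vu\cdot Vf)=uf$. Hence $\|uf\|_2^2\le\|Vu\cdot Vf\|_2^2$, and equality forces
\begin{equation}\label{mult}
V(uf)=Vu\cdot Vf.
\end{equation}
Replace $u(x)$ by $u(xs)$ in the inequality and integrate over $s$. Both sides give $\|u\|_2^2\|f\|_2^2$. Since both are continuous in $s$, equality holds for every $s$, and (\ref{mult}) follows.

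Thus $V$ is a homomorphism into $C_0(G)$ of the algebra generated by $\mu*C_c(G)$. It preserves the uniform norm, because $\|u\|_\infty=\lim\|u^k\|_2^{1/k}$. The space $\mu*C_c(G)$ is right invariant and dense in $L^2(G)$, so it has no common zero. It also separates points, since otherwise all its elements would be invariant under a nontrivial left shift. By the Stone--Weierstrass theorem $V$ extends to an isometric endomorphism of $C_0(G)$ commuting with right shifts. The multiplicative functional $u\mapsto Vu(e)$ is nonzero, so it is the evaluation at a point $g^{-1}$. Then $Vu(x)=u(g^{-1}x)$. $\Box$

\begin{lemma}\label{l2}
Let nonsingular $\mu_j,\nu_j$ satisfy $(\ref{main})$. If for some $k$ we have $\|\mu_k*\varphi\|_2=\|\nu_k*\varphi\|_2$ for all $\varphi\in C_c(G)$, then $(\ref{shift})$ holds.
\end{lemma}

{\bf Proof}. There is an isometry $V$ with $V\lambda(\mu_k)=\lambda(\nu_k)$. For $j\ne k$, equation (\ref{pair}) gives $\lambda(\nu_k)^*(\lambda(\nu_j)-V\lambda(\mu_j))=0$. Hence $\lambda(\nu_j)=V\lambda(\mu_j)$ for all $j$. By (\ref{tri}) and the density of the ranges, Lemma \ref{l1} applies to $\mu_3,\nu_3$. $\Box$

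\medskip

{\bf Proof of Theorem \ref{th2}}. In case $(I)$ let $\mu_1=\mu_2$. By (\ref{pair}), $\lambda(\nu_3)^*(\lambda(\nu_1)-\lambda(\nu_2))=0$, so $\nu_1=\nu_2$. Now (\ref{pair}) with $i=1$, $j=2$ is the assumption of Lemma \ref{l2}.

In case $(II)$ we use induction on $r$, the case $r=0$ being trivial. Put $N=N_{r-1}$. By the induction hypothesis, after a common shift of the $\nu_j$ we may assume that $\mu_j$ and $\nu_j$ have the same image $\bar\mu_j$ in $G/N$.

For $\varphi\in C_c(G)$ the map $x\mapsto\varphi(x\,\cdot)|_N$ from $G$ to $L^2(N)$ is bounded and continuous. By integration the same is true for $\mu*\varphi$, where $\mu\in{\rm M}^1(G)$. Let $\{i,j,k\}=\{1,2,3\}$ and $\varphi_i,\varphi_j\in C_c(G)$. The function
$$
h(xN)=\int_N\big[(\mu_i*\varphi_i)(\mu_j*\varphi_j)-(\nu_i*\varphi_i)(\nu_j*\varphi_j)\big](xn)\,dn
$$
is then bounded, continuous and integrable on $G/N$. Equation (\ref{tri}) with $\varphi_k\in C_c(G/N)$ shows that $h$ is orthogonal to $\bar\mu_k*C_c(G/N)$. Hence $h=0$.

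Let $R_j$ be the closed span in the complex space $L^2(N)\oplus L^2(N)$ of the pairs
$$
\big((\mu_j*\varphi)|_N,\ (\nu_j*\varphi)|_N\big),\quad\varphi\in C_c(G).
$$
It is invariant under right shifts by $N$. With $J(f,f')=(f,-f')$, the equality $h(N)=0$ reads
\begin{equation}\label{orth}
R_i\perp JR_j,\quad i\ne j.
\end{equation}

The first coordinates of the elements of $R_j$ are dense in $L^2(N)$. Indeed, let $f\in L^2(N)$ be orthogonal to them. Then $\int_N(\mu_j*\varphi)(ns)f(n)\,dn=0$ for all $\varphi$ and all $s\in G$. For $\psi\in C_c(G)$ the continuous function $x\mapsto\int_Nf(n)\psi(n^{-1}x)\,dn$ belongs to $L^2(G)$ by the Cauchy--Schwarz inequality. It is orthogonal to $\mu_j*C_c(G)$, so it vanishes. As $\psi$ is arbitrary, $f=0$.

Since $N$ is a SIN group, its von Neumann algebra has a faithful normal tracial state (\cite[13.10.5]{D}). This state defines a dimension of closed right invariant subspaces, with $\dim L^2(N)=1$. The density just proved gives $\dim R_j\ge1$. By (\ref{orth}) both $R_1$ and $R_2$ lie in $(JR_3)^\perp$, whose dimension is at most $1$. Therefore $R_1=R_2$, and so $R_1\perp JR_1$. Applied to the right shifts of $\varphi$, this gives
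$$
\int_N(\mu_1*\varphi)^2(ns)\,dn=\int_N(\nu_1*\varphi)^2(ns)\,dn,\quad s\in G.
$$
Since $N$ is normal, replacing $ns$ by $sn$ multiplies both sides by the same factor. Integration over $G/N$ yields $\|\mu_1*\varphi\|_2=\|\nu_1*\varphi\|_2$, and Lemma \ref{l2} applies. $\Box$

\medskip

{\bf Proof of Theorem \ref{th1}}. If $G_0$ is amenable, its quotient by the radical, that is, by the largest connected solvable normal subgroup, is compact (\cite[Theorem 3.8]{P}). The groups $G$ and $G_0$, the radical and the closures of its derived subgroups then form a series as in case $(II)$ of Theorem \ref{th2}.

Suppose that $G_0$ is not amenable. By Iwasawa's local splitting theorem \cite{I} there is a continuous surjective homomorphism $L\times K\to G_0$ with discrete kernel, where $L$ is a simply connected Lie group and $K$ is compact. The group $L$ is not amenable, so its Levi factor is not compact and its Lie algebra contains $\mathfrak{sl}(2,\R)$. We obtain a continuous homomorphism $\alpha$ from the universal covering group $\widetilde G$ of ${\rm SL}(2,\R)$ to $G$. Its kernel is discrete, hence central.

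Take $\mu_j,\nu_j$ from Theorem \ref{th3}. Their images under $\alpha$ are nonsingular and satisfy (\ref{main}). Suppose that $\alpha(\nu_1)=E_g*\alpha(\mu_1)$. Both $\alpha(\mu_1)$ and $\alpha(\nu_1)$ are concentrated on the $\sigma$-compact subgroup $\alpha(\widetilde G)$, so $g$ lies in it. This subgroup is Borel isomorphic to $\widetilde G/{\rm Ker}\,\alpha$, which maps onto ${\rm PSL}(2,\R)$. Hence the images of $\mu_1$ and $\nu_1$ in ${\rm PSL}(2,\R)$ differ by a left shift, contrary to Theorem \ref{th3}. $\Box$

\medskip

When each triple is identically distributed, nothing need be assumed about the second distribution.

\begin{proposition}\label{pr1}
Let $G$ be any group, $\mu,\nu\in{\rm M}^1(G)$, and let $\lambda(\mu)$ have dense range. If $(\ref{main})$ holds with $\mu_j=\mu$ and $\nu_j=\nu$, then $\nu$ is a left shift of $\mu$.
\end{proposition}

{\bf Proof}. By (\ref{pair}) there is an isometry $V$ with $V\lambda(\mu)=\lambda(\nu)$. Apply (\ref{tri}) and Lemma \ref{l1}. $\Box$

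\begin{remark}
{\rm The same proof works for a real $f\in L^1(G)$ with $\int f\ne0$ and $f*L^2(G)$ dense. Among real integrable functions, such an $f$ is determined up to a left shift by its triple correlation $\int f(x)f(xs)f(xt)\,dx$. For real functions this extends the completeness theorem of \cite{Ka,S} from compact groups to all groups considered here.}
\end{remark}

\bigskip

\centerline{\bf 3. The Kotlarski theorem fails on ${\rm SL}(2,\R)$}

\bigskip

In this section $G$ is the universal covering group of ${\rm SL}(2,\R)$. A bar denotes the image of a measure in ${\rm PSL}(2,\R)$.

\begin{theorem}\label{th3}
There are nonsingular distributions $\mu_j,\nu_j$, $j=1,2,3$, on $G$ with continuous positive densities such that $(\ref{main})$ holds, while for no $j$ is $\bar\nu_j$ a left shift of $\bar\mu_j$.
\end{theorem}

For $W\in L^1(G^3)$ put
$$
\tau(W)(g_1,g_2)=\int_GW(gg_1,gg_2,g)\,dg.
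$$
If $\xi_j$ has density $F_j$, then $\tau(F_1\otimes F_2\otimes F_3)$ is the density of $(\xi_3^{-1}\xi_1,\xi_3^{-1}\xi_2)$.

The plan is to construct pairs of real functions $(f_n^+,f_n^-)$, $n=1,2,\dots$, such that
\begin{equation}\label{goal}
\tau(f_{n_1}^+\otimes f_{n_2}^+\otimes f_{n_3}^+)=\tau(f_{n_1}^-\otimes f_{n_2}^-\otimes f_{n_3}^-)\quad\mbox{whenever } n_j\equiv j \pmod 3.
\end{equation}
One member of each new pair is prescribed approximately, which will give the dense ranges. The other member is found from a linear equation. This equation is solvable because the earlier pairs contain small oscillating terms placed far apart. At the end the pairs are combined into six positive densities.

\medskip

{\it Coordinates}. The group ${\rm PSL}(2,\R)$ acts simply transitively on the unit tangent bundle of the upper half-plane by $(z,\theta)\mapsto(gz,\theta+\arg g'(z))$. Writing $z=x+it$, we identify $G$ with $\{(x,t,\theta)\in\R^3:t>0\}$. The identity is $(0,1,0)$, and the Haar measure $t^{-2}dx\,dt\,d\theta$ is two-sided invariant. Left shifts are generated by the vector fields
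$$
X_q={\rm Re}\,q(z)\,\partial_x+{\rm Im}\,q(z)\,\partial_t+{\rm Im}\,q'(z)\,\partial_\theta,
$$
where $q$ is a real polynomial of degree at most $2$. They form a Lie algebra $\mathfrak g$, whose enveloping algebra we denote by $U$. Put $Z=X_1=\partial_x$, $H=X_z$, $Y=X_{z^2}$. From $[Z,H]=Z$ and $[Z,Y]=2H$ we get, for every polynomial $P$,
\begin{equation}\label{comm}
HP(Z)=P(Z)H-ZP'(Z),\qquad YP(Z)=P(Z)Y-2P'(Z)H+ZP''(Z).
\end{equation}
Let $\mathsf u_s$ and $\mathsf d_t$ be the one-parameter subgroups acting by $z\mapsto z+s$ and $z\mapsto tz$. Put $T_su=E_{\mathsf u_s}*u$, that is, $T_su(x,t,\theta)=u(x-s,t,\theta)$. Then
\begin{equation}\label{conj}
T_s^{-1}X_qT_s=q(s)Z+q'(s)H+\tfrac12q''\,Y.
\end{equation}

Let $\rho(g)$ be the hyperbolic distance from $i$ to $gi$. Let $d(g)$ be the distance from $e$ to $g$ in the left invariant metric $(dx^2+dt^2)/t^2+(d\theta+dx/t)^2$. The weight $w=e^{2\rho}(1+d)^2$ satisfies $w(g^{-1})=w(g)$ and $w(gg')\le w(g)w(g')$. It is bounded by a polynomial in $|x|,t,t^{-1},|\theta|$. Since $|\theta|\le2d$, the function $1/w$ is integrable. We write $\|u\|_w=\int|u|w$.

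\medskip

{\it Test functions}. Let $\cS$ be the space of real Schwartz functions on $\R^3$ which vanish for $t\le0$. Denote by $\hat u(y)$, $y=(\omega,t,\theta)$, the Fourier transform of $u$ in the variable $x$, and put
$$
|u|_r=\max_{|\alpha|+|\alpha'|\le r}\ \sup_y|y^\alpha\partial^{\alpha'}\hat u(y)|.
$$
The same notation is used on $G^2$ and $G^3$. The {\it spectrum} of $u$ is the closure of the set of $\omega$ with $\hat u(\omega,\cdot,\cdot)\ne0$. Let $\cC$ consist of those $u\in\cS$ for which $\hat u$ vanishes to infinite order at $\omega=0$. Let $\cC_0\subset\cC$ consist of those whose spectrum does not contain $0$. The operators $T_s$ and $X\in\mathfrak g$ preserve $\cS$ and $\cC$, and $Z$ is invertible on $\cC$. For $X\in\{Z,H,Y\}$ and a suitable $r_0$,
\begin{equation}\label{tame}
\begin{gathered}
|Xu|_r\le C_r|u|_{r+3},\qquad |T_su|_r\le C_r(1+|s|)^r|u|_r,\qquad \|u\|_w\le C|u|_{r_0},\qquad u\in\cS,\\
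|Z^{-1}u|_r\le C_r|u|_{r+1},\qquad u\in\cC.
\end{gathered}
\end{equation}
The last bound follows from $\hat u/\omega=\int_0^1(\partial_\omega\hat u)(s\omega,t,\theta)\,ds$, used for $|\omega|\le1$.

Fix a probability density $\kappa\in C_c^\infty(G)$, and an even $\beta\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. For $0<\varepsilon\le1$ define $\kappa_\varepsilon\in\cC_0$ by $\hat\kappa_\varepsilon=(1-\beta(4\omega/\varepsilon))\hat\kappa$. Then $|\kappa_\varepsilon|_r\le C_r\varepsilon^{-r}$, and the spectrum of $\kappa-\kappa_\varepsilon$ lies in $[-\varepsilon/4,\varepsilon/4]$. The same cut-off with $\varepsilon\to0$ shows that
\begin{equation}\label{dense}
T_su-u\ \mbox{ lies in the $L^1$-closure of $\cC_0$ for all } u\in\cS,\ s\in\R.
\end{equation}

A subscript on $Z,H,Y$ or on a general $X\in\mathfrak g$ will indicate the factor of $G^3$ on which it acts. The map $\tau$ is invariant under simultaneous left shifts. Hence for $W\in\cS\otimes\cS\otimes\cS$
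\begin{equation}\label{inv}
\tau((X_1+X_2+X_3)W)=0,\quad X\in\mathfrak g.
\end{equation}
Averaging over the shifts $\mathsf u_s$ also gives
\begin{equation}\label{spec}
\tau(W)=0\ \mbox{ if $\widehat W$ vanishes on a strip } |\omega_1+\omega_2+\omega_3|<\varepsilon.
\end{equation}
These properties are symmetric in the three factors. We now prove five lemmas.

\begin{lemma}\label{l3}
Let $u_1\in\cC$, $u_2,u_3\in\cS$, and $|s_1-s_2|,|s_1-s_3|\ge\Delta\ge1$. For every $M$ the function $\tau(\bigotimes_jT_{s_j}u_j)$ is a linear combination of $6^M$ functions $\tau(\bigotimes_jT_{s_j}u_j')$, with coefficients of modulus at most $(2/\Delta)^M$. Here $u_1'\in\cC$, the functions $u_2',u_3'$ arise from $u_2,u_3$ by words of length at most $M$ in $H,Y$, and $|u_j'|_r\le C_{r,M}|u_j|_{r+4M}$.
\end{lemma}

{\bf Proof}. Put
$$
q(s)=\frac{(s-s_2)(s-s_3)}{(s_1-s_2)(s_1-s_3)}.
$$
Then $q(s_1)=1$, $q(s_2)=q(s_3)=0$, and the numbers $q'(s_j)$, $q''/2$ have modulus at most $2/\Delta$. Let $T=\bigotimes_jT_{s_j}$ and $B=\sum_j(q'(s_j)H_j+\frac12q''Y_j)$. By (\ref{conj}) and (\ref{inv}), $\tau(T(Z_1+B)W)=0$ for all $W$. Thus $\tau(TW)=\tau(T(-BZ_1^{-1})W)$ for $W\in\cC\otimes\cS\otimes\cS$. Iterate $M$ times and use (\ref{tame}). $\Box$

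\begin{lemma}\label{l4}
Put $\Pi=Z_1Z_2Z_3$ and $Q=\Pi\prod_{i<j}(Z_i^2-Z_j^2)$. For every $k$ there are $m$ and $D\in U^{\otimes3}$ such that $\tau(\Pi^mW)=\tau(Q^kDW)$ for all $W\in\cS\otimes\cS\otimes\cS$.
\end{lemma}

{\bf Proof}. The elements $D$ with $\tau\circ D=0$ form a right ideal $\mathcal J$ of $U^{\otimes3}$. It contains $\Sigma=Z_1+Z_2+Z_3$ and $Y_1+Y_2+Y_3$. Consider the polynomials
$$
R=\prod_{i<j}(Z_i-Z_j),\qquad S=\sum_jZ_j(\partial R/\partial Z_j)^2.
$$
Expanding $(Y_1+Y_2+Y_3)R^{l+2}$ by (\ref{comm}), we find that $R^lS\in\mathcal J+R^{l+1}U^{\otimes3}$.

The common complex zeros of $R$ and $\Sigma$ are the permutations of the points $(a,a,-2a)$, and there $S=162a^5$. By Hilbert's Nullstellensatz some power $\Pi^{m_0}$ lies in the polynomial ideal $(R,S,\Sigma)$. Therefore
$$
R^l\Pi^{m_0}\in\mathcal J+R^{l+1}U^{\otimes3},\quad l\ge0.
$$
If $D$ has degree $b$, then $D\Pi^{M+2b}\in\Pi^MU^{\otimes3}$ by (\ref{comm}). Induction on $l$ now shows that for all $l$ and $M$ some power of $\Pi$ lies in $\mathcal J+R^l\Pi^MU^{\otimes3}$. It remains to note that $Q\equiv-\Pi^2R$ modulo $\Sigma$. $\Box$

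\begin{lemma}\label{l5}
There are sequences $a^i=a_1^i\otimes a_2^i\otimes a_3^i$ and $b^i=b_1^i\otimes b_2^i$, $i\ge1$, with factors in $\cC_0$ and with the following properties.

$(i)$ Each factor $u$ of $a^i$ or $b^i$ satisfies $|u|_r\le C_ri^{2r}$ for all $r$, and has its spectrum in $|\omega|\ge1/i$. If $\omega,\omega'$ lie in the spectra of two different factors of $a^i$, then $|\omega+\omega'|\ge1/i$.

$(ii)$ For every $M$ there is $r$ such that for all $u_1,u_2\in\cC$ we have $u_1\otimes u_2=\sum c_ib^i$ in $L^1$, where $\sum|c_i|i^M\le C|u_1|_r|u_2|_r$.

$(iii)$ For every $M$ there are $m,r$ such that for all $u_j\in\cS$ we have $\tau(\bigotimes_jZ^mu_j)=\sum c_i\tau(a^i)$ in $L^1$, where $\sum|c_i|i^M\le C\prod_j|u_j|_r$.
\end{lemma}

{\bf Proof}. Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(s-k)^2=1$. For an integer $N\ge1$ and $k,l\in\mathbb Z^{3n}$, where $n=2$ or $3$, consider on $\R^{3n}$ the function
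$$
\gamma_{N,k,l}(y)=e^{\sqrt{-1}\,N\,l\cdot y}\prod_{\iota=1}^{3n}\chi(Ny_\iota-k_\iota).
$$
Let $\mathcal L$ consist of the linear forms $\omega_j$ and $t_j$, together with $\omega_j\pm\omega_{j'}$, $j<j'$, if $n=3$. Call $(N,k,l)$ admissible if on the support of $\gamma_{N,k,l}$ all $t_j$ are positive and $|L|\ge1/N$ for all $L\in\mathcal L$.

Let $W\in\cS^{\otimes n}$, and let $\widehat W$ vanish to order $4s$ on each hyperplane $L=0$, $L\in\mathcal L$. For $N=1,2,4,\dots$ put $\Phi_N=\prod_L(1-\beta(NL/10))$, and let $\Phi_{1/2}=0$. Then $W=\sum W_N$, where $\widehat W_N=(\Phi_N-\Phi_{N/2})\widehat W$. On the support of $\widehat W_N$ all $|L|\ge5/N$, and for $N>1$ some $|L|\le20/N$. Taylor's formula gives $|W_N|_{2s}\le CN^{-2s}|W|_{6s}$.

Expand $\widehat W_N\prod_\iota\chi(Ny_\iota-k_\iota)$ in a Fourier series of period $2\pi/N$, multiply by $\prod_\iota\chi(Ny_\iota-k_\iota)$, and sum over $k$ and $N$. We get $\widehat W=\sum c_{N,k,l}\gamma_{N,k,l}$, where only admissible indices occur. Integration by parts gives
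$$
|c_{N,k,l}|\le CN^s(1+|k|+|l|)^{-s}|W_N|_{2s}\le C(N+|k|+|l|)^{-s}|W|_{6s}.
$$

The inverse transform of $\gamma_{N,k,l}$ is a tensor product of $n$ complex functions. Replace each factor by its real or its imaginary part, in all possible ways. List the resulting products in the order of increasing size $\max(N,|k|_\infty,|l|_\infty)$, writing zero factors for indices that are not admissible. This defines $b^i$ for $n=2$ and $a^i$ for $n=3$. The size of the $i$th term lies between $ci^{1/19}$ and $i$. Property $(i)$ follows, since admissibility is unaffected by changes of sign of the $\omega_j$.

For $(ii)$ take $W=u_1\otimes u_2$ and $s$ large, and pass to the real part of the expansion. For $(iii)$ do the same with $W=Q^{4s}D(u_1\otimes u_2\otimes u_3)$, where $D$ is given by Lemma \ref{l4}. $\Box$

\medskip

We now place infinitely many copies of these functions far from one another. Consider the triples $\bn=(n_1,n_2,n_3)\ne(1,2,3)$ of positive integers with $n_j\equiv j\pmod3$. A {\it type} is a pair $(\bn,I)$, where either $I=\{1,2,3\}$, or $I=\{1,2,3\}\setminus\{j\}$ for some $j$ with $n_j=j$. Enumerate the types by $k=1,2,\dots$. The distinct integers
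$$
p=2^k\big(2(i+l)^2+2i+1\big),\quad i,l\ge1,
$$
are called the {\it slots} of the $k$th type. We say that such a slot {\it belongs} to the numbers $n_j$, $j\in I$. Let $P_\bn$ be the set of slots of all the types $(\bn,I)$ with the given $\bn$. Every $p\in P_\bn$ belongs to the largest entry of $\bn$.

For $j\in I$ let $e_{n_j,p}$ be the factors, in their order, of $a^i$ if $|I|=3$ and of $b^i$ if $|I|=2$. Put $e_{n,0}=\kappa$ for $n\le3$ and $e_{n,0}=h_n$ for $n\ge4$, where $h_n\in\cC_0$ will be chosen later. Finally, put
$$
x_p=p^{30},\qquad \varphi_{n,p}=T_{x_p}e_{n,p}.
$$
Since $i\le p$, Lemma \ref{l5} and (\ref{tame}) give, with $A=32r_0+2$,
\begin{equation}\label{size}
|e_{n,p}|_r\le C_rp^{2r},\qquad\|\varphi_{n,p}\|_w\le Cp^{A-2},\qquad p\ge1.
\end{equation}

A {\it term} of $\bn$ is an expression $\tau(\bigotimes_j\varphi_{n_j,p_j})$ in which each $p_j$ is $0$ or a slot belonging to $n_j$. For a slot $p$ of type $(\bn,I)$, let $\Gamma_p$ be the term with $p_j=p$ for $j\in I$ and $p_j=0$ otherwise. These terms are called {\it resonant}. Thus $\Gamma_p=\tau(a^i)$ if $|I|=3$, and $\Gamma_p=\tau(b^i\otimes T_{-x_p}\kappa)$ if $I=\{1,2\}$.

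Let $\cE_\bn$ be the space of sums $\sum_{p\in P_\bn}\gamma_p\Gamma_p$ with real $\gamma_p$ and $\sum|\gamma_p|p^{3A}<\infty$. Its norm $\|\cdot\|_\bn$ is the infimum of the last sum over all representations. By (\ref{size}) it is a Banach space continuously embedded in $L^1(G^2)$. A bound for $\|\cdot\|_\bn$ includes the assertion that the function lies in $\cE_\bn$. Constants may depend on $\bn$.

\begin{lemma}\label{l6}
For every $\bn$ there is $r$ for which $(i)$ and $(ii)$ hold for all $u_j\in\cC$.

$(i)$ $\|\tau(u_1\otimes u_2\otimes u_3)\|_\bn\le C\prod_j|u_j|_r$.

$(ii)$ If $n_3=3$, then $\|\tau(u_1\otimes u_2\otimes D\kappa)\|_\bn\le C_D|u_1|_r|u_2|_r$ for every $D\in U$, with $r$ independent of $D$. The same holds with $D\kappa$ in any place $j$ for which $n_j=j$.

$(iii)$ Moreover, a continuous linear functional $\Lambda$ on $\cE_\bn$ with $\Lambda(\Gamma_p)\to0$ as $p\to\infty$, $p\in P_\bn$, is zero.
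\end{lemma}

{\bf Proof}. The slot with $l=1$ is at most $Ci^2$, so $\|\tau(a^i)\|_\bn\le Ci^{6A}$. By Lemma \ref{l5}$(iii)$ and (\ref{tame}) there are $m,r_1$ such that
\begin{equation}\label{cusp}
\|\tau(u_1\otimes u_2\otimes Z^mu)\|_\bn\le C|u_1|_{r_1}|u_2|_{r_1}|u|_{r_1},\quad u\in\cS.
\end{equation}
The function on the left lies in the closed span of the $\tau(a^i)$ in $\cE_\bn$. Taking $u=Z^{-m}u_3$ we get $(i)$.

Let $n_3=3$. Taylor's formula gives
\begin{equation}\label{taylor}
T_{-s}\kappa=\sum_{k<m}\frac{s^k}{k!}Z^k\kappa+Z^mv_s,\qquad|v_s|_{r_1}\le C(1+|s|)^{m+r_1}.
\end{equation}
Fix $i$, and let $p(1),\dots,p(m)$ be the slots of type $(\bn,\{1,2\})$ with this $i$ and $l=1,\dots,m$. Lagrange interpolation provides numbers $\alpha_l$ such that $\sum_l\alpha_lP(x_{p(l)})=P(0)$ whenever $\deg P<m$. The nodes are distinct integers, so $|\alpha_l|\le Ci^{60m}$. By (\ref{taylor}),
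$$
\tau(b^i\otimes\kappa)=\sum_l\alpha_l\Gamma_{p(l)}-\sum_l\alpha_l\tau(b^i\otimes Z^mv_{x_{p(l)}}).
$$
In view of (\ref{cusp}), the norm of this function in $\cE_\bn$ grows at most polynomially in $i$. Lemma \ref{l5}$(ii)$ now proves $(ii)$ for $D=1$, with some $r_2$ in place of $r$.

To treat a general $D$, take the basis of $\mathfrak g$ formed by the $X_q$ with $q=1,\ z^2,\ (z+1)^2$. Each element $X$ of this basis is conjugate to $Z$. Two-sided ideals of $U$ are invariant under ${\rm Ad}\,G$, so $X^m$ lies in the two-sided ideal generated by $Z^m$. By the Poincar\'e--Birkhoff--Witt theorem and induction on the degree, $U$ is spanned by the elements of degree at most $3m$ together with the three right ideals $X^mU$. Hence there is a number $b$, depending only on $m$, such that every $D$ is a finite sum
$$
D=D_0+\sum_lD_l'Z^mD_l'',\qquad\deg D_0\le b,\quad\deg D_l'\le b.
$$
By (\ref{inv}) we transfer $D_0$ and $D_l'$ from the third factor to the first two. Then we apply the case $D=1$, and (\ref{cusp}) with $u=D_l''\kappa$. This proves $(ii)$ with $r=\max(r_1,r_2)+3b$.

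In $(iii)$, each $\tau(a^i)$ equals $\Gamma_p$ for infinitely many $p$. So $\Lambda$ vanishes on all $\tau(a^i)$, and hence on the functions in (\ref{cusp}). If $n_3=3$, it follows from (\ref{taylor}) and $(ii)$ that $\Lambda(\tau(b^i\otimes T_{-s}\kappa))$ is a polynomial in $s$. It tends to zero along a sequence $s=x_p\to\infty$, so it vanishes. The other types are treated in the same way. Thus $\Lambda(\Gamma_p)=0$ for all $p\in P_\bn$. $\Box$

\begin{lemma}\label{l7}
For every $M$, the nonresonant terms of $\bn$ satisfy
$$
\Big\|\tau\Big(\bigotimes_j\varphi_{n_j,p_j}\Big)\Big\|_\bn\le C_M(1+\max_jp_j)^{-M}.
$$
The constant may depend on $\bn$ and on the functions $h_{n_j}$.
\end{lemma}

{\bf Proof}. Put $p=\max(1,p_1,p_2,p_3)$. We first rewrite the term in two situations.

Suppose that two factors equal $\kappa$, say the last two. The first factor $u$ has its spectrum in $|\omega|\ge\varepsilon=c/p$. By (\ref{spec}), $\tau(u\otimes(\kappa-\kappa_\varepsilon)\otimes(\kappa-\kappa_\varepsilon))=0$. So the term is a combination of three expressions in which at least one $\kappa$ is replaced by $\kappa_\varepsilon$.

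Suppose next that one factor is $\kappa$ and the other two have the same slot. If that slot had $|I|=2$, its triple would be $\bn$ and the term would be resonant. So $|I|=3$. By Lemma \ref{l5}$(i)$ and (\ref{spec}) we may replace $\kappa$ by $\kappa_{1/p}$.

It now suffices to estimate $\tau(\bigotimes_jT_{x_{p_j}}u_j)$, where $|u_j|_s\le C_sp^{2s}$ for all $s$. All $u_j$ lie in $\cC$ except possibly one, which equals $\kappa$ and has $p_j=0$. If all $p_j=0$, Lemma \ref{l6} applies directly.

Otherwise the maximum of the $p_j$ is attained once or twice, since three equal slots give a resonant term. In the first case select the place where it is attained, and in the second case select the remaining place. The selected factor lies in $\cC$, and its position $x_{p_j}$ differs from the other two by at least $p^{30}-(p-1)^{30}\ge p^{29}$. Apply Lemma \ref{l3} with this factor in the role of $u_1$, and then Lemma \ref{l6} and (\ref{tame}). For a given $M$ only finitely many operators $D$ act on $\kappa$. We obtain the bound
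$$
C_M\,p^{-29M}\,p^{90r}\,p^{6(r+4M)}=C_M\,p^{96r-5M}.
$$
Since $r$ does not depend on $M$, the lemma follows. $\Box$

\medskip

{\bf Proof of Theorem \ref{th3}}. {\it Step 1. Solution of $(\ref{goal})$}. Let $P_n'$ be the union of the sets $P_\bn$ over the finitely many $\bn$ whose largest entry is $n$. It is empty for $n\le3$. Let $P_n''$ consist of all other slots belonging to $n$. For $0<\delta_n\le1/n$ put
$$
g_n=\delta_n\sum_{p\in P_n''}p^{-A}\varphi_{n,p}.
$$
By (\ref{size}), $\|g_n\|_w\le C\delta_n$ with $C$ independent of $n$.

For $j=1,2,3$ put $f_j^+=f_j^-=f_j=\kappa+g_j$. Then (\ref{goal}) holds for the triple $(1,2,3)$. Let $\psi$ be the probability density proportional to $(1/w)*\kappa$. By submultiplicativity, $\kappa*\psi\ge2c_0/w$ for some $c_0>0$, and $|u*\psi|\le C\|u\|_w/w$ for all $u$. We fix $\delta_1,\delta_2,\delta_3$ so small that
\begin{equation}\label{pos}
f_j*\psi\ge c_0/w,\quad j=1,2,3.
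\end{equation}

Let $n\ge4$, and suppose that the earlier pairs have been constructed as series in the $\varphi_{n',p}$ with bounded coefficients, absolutely convergent in $\|\cdot\|_w$. Let $\delta_n$, a function $h_n\in\cC_0$ and a sign $\sigma=\sigma_n$ be given. We look for the new pair in the form
$$
f_n^\sigma=h_n+g_n,\qquad f_n^{-\sigma}=g_n+u_\gamma,\qquad u_\gamma=\sum_{p\in P_n'}\frac{\gamma_p}{\vartheta_p}\,\varphi_{n,p}.
$$
Here $\vartheta_p$ is the product of the numbers $\delta_{n'}p^{-A}$ over the one or two $n'\ne n$ to which $p$ belongs. The unknown $\gamma$ lies in the Banach space with the norm $\|\gamma\|=\sum|\gamma_p|p^{3A}$. The coefficients of $u_\gamma$ are bounded, and its series converges absolutely with $\|u_\gamma\|_w\le C_n\|\gamma\|$.

Let $n$ be the largest entry of $\bn$; say $n=n_1$. Equation (\ref{goal}) becomes
\begin{equation}\label{lin}
\tau(u_\gamma\otimes f_{n_2}^{-\sigma}\otimes f_{n_3}^{-\sigma})=
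\tau((h_n+g_n)\otimes f_{n_2}^\sigma\otimes f_{n_3}^\sigma)-\tau(g_n\otimes f_{n_2}^{-\sigma}\otimes f_{n_3}^{-\sigma}).
\end{equation}
Expand both sides into terms of $\bn$. A resonant term has $p_1\in P_\bn\subset P_n'$, so none occurs on the right. By Lemma \ref{l7} the right-hand side lies in $\cE_\bn$. On the left, by the choice of $\vartheta_p$, the resonant terms add up to $\sum_{p\in P_\bn}\gamma_p\Gamma_p$.

The left-hand sides for all these $\bn$ therefore define an operator $\mathcal A+\mathcal K$ with values in $\bigoplus_\bn\cE_\bn$. Its resonant part $\mathcal A$ is surjective, by the definition of $\cE_\bn$ and because the sets $P_\bn$ are disjoint. Let $\mathbf 1_p$ be the $p$th coordinate vector. By Lemma \ref{l7}, $\|\mathcal K\mathbf 1_p\|$ decreases faster than any power of $p$, so $\mathcal K$ is compact. A compact perturbation of a surjective operator has closed range (\cite[Theorem IV.5.26]{Kato}).

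Let a continuous functional $\Lambda=(\Lambda_\bn)$ annihilate this range. Then $\Lambda_\bn(\Gamma_p)=-\Lambda(\mathcal K\mathbf 1_p)\to0$ for $p\in P_\bn$, and $\Lambda=0$ by Lemma \ref{l6}$(iii)$. Hence $\mathcal A+\mathcal K$ is surjective, and the equations (\ref{lin}) have a common solution. By induction we obtain (\ref{goal}) for all triples.

\medskip

{\it Step 2. The choice of $h_n$}. Let $v$ be the signed measure on $\{\mathsf u_s\}$ whose density $v(s)$ has Fourier transform $\exp(-\omega^2-\omega^{-2})$. All its moments vanish. The transform vanishes only at $0$, so right convolution with $\bar v$ is injective on $L^1({\rm PSL}(2,\R))$, as one sees on each coset. By Lemma \ref{l5}$(ii)$,
\begin{equation}\label{span}
\mbox{the closed span in $L^1$ of the $b_1^i$ contains $\cC$, and so does that of the $b_2^i$.}
\end{equation}
A nonzero $u\in\cC$ supported in $0<\theta<1$ has $\bar u\ne0$. Hence we can fix $i$ with $\overline{b_1^i*v}\ne0$.

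Take $\sigma_4=+$ and $h_4=\varphi_{4,p}=T_{x_p}b_1^i$, where $p$ is a slot of type $((4,5,3),\{1,2\})$ with this $i$ and a large $l$. For $n=4$ the only triple is $\bn=(4,2,3)$, and the right-hand side of (\ref{lin}) is $\tau(\varphi_{4,p}\otimes f_2\otimes f_3)$. Its terms do not involve $e_{4,0}$, and by Lemma \ref{l7} it tends to $0$ in $\cE_\bn$ as $l\to\infty$. The operator $\mathcal A+\mathcal K$ does not depend on $h_4$ or $\delta_4$. By the open mapping theorem the solution $\gamma$ can be taken as small as we please. The $L^1$-norm of $\overline{h_4*v}$ does not depend on $l$. So for large $l$ and small $\delta_4$ there is $\eta>0$ with
\begin{equation}\label{gap}
\big\|\overline{f_4^+*v}\big\|_{L^1}>\big\|\overline{f_4^-*v}\big\|_{L^1}+2\eta.
\end{equation}

For $n\ge5$ take $\delta_n=1/n$. Choose $h_n$ and $\sigma_n$ so that, for each $j$ and each sign $\sigma$, the functions $h_n$ with $n\equiv j\pmod3$ and $\sigma_n=\sigma$ are dense in $\cC_0$ in the $L^1$-norm.

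\medskip

{\it Step 3. The densities}. For $n\ge4$ choose a probability density $\psi_n\in C_c^\infty(G)$ such that
$$
\|f_n^\pm*\psi_n*v-f_n^\pm*v\|_{L^1}\le\eta/n
$$
and $\pi(\psi_n)$ is injective for every unitary $\pi$. One can take $\psi_n=\sum_k\varepsilon_k\,\chi_k^**\chi_k$. Here $u^*(g)=u(g^{-1})$, the $\chi_k$ form a smooth approximate identity with small supports, and the positive $\varepsilon_k$ decrease rapidly. Put
$$
F_j^\pm=f_j*\psi+\sum_{n\ge4,\ n\equiv j\ ({\rm mod}\,3)}t_n^{-4}f_n^\pm*\psi_n*E_{\mathsf d_{t_n}},\qquad m_n=t_n^4\,E_{\mathsf d_{t_n}^{-1}}*v.
$$
We choose $t_4,t_5,\dots\ge1$ successively, so large that for both signs:

\smallskip

(a) the $n$th summand is bounded in modulus by $2^{-n}c_0/w$;

(b) its convolution with $m_{n'}$ has $L^1$-norm at most $2^{-n}\eta/n'$ for $4\le n'<n$;

(c) the sum $F$ of the preceding summands of $F_j^\pm$, including $f_j*\psi$, satisfies $\|F*m_n\|_{L^1}\le\eta/n$;

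(d) $|h_n|_n$ and the moduli of all coefficients of $f_n^\pm$ are at most $2^{-n}t_n^4$.

\smallskip

Conditions (b) and (d) clearly hold for large $t_n$. So does (a), because the summand is bounded by $C_nt_n^{-4}w(\mathsf d_{t_n})/w$, and $w(\mathsf d_t)\le Ct^3$ for $t\ge1$. For (c) note that $\mathsf d_t^{-1}\mathsf u_s\mathsf d_t=\mathsf u_{s/t}$, and that $s\mapsto F*E_{\mathsf u_s}$ is a smooth $L^1$-valued function with bounded derivatives. Since the moments of $v$ vanish, Taylor's formula gives
$$
\|F*E_{\mathsf d_t^{-1}}*v\|_{L^1}=\Big\|\int F*E_{\mathsf u_{s/t}}\,v(s)\,ds\Big\|_{L^1}=O(t^{-5}).
$$

By (\ref{pos}) and (a) the functions $F_j^\pm$ are continuous and positive. Functions in $\cC$ have integral zero, so the $F_j^\pm$ are probability densities. Let $\mu_j$ have density $F_j^+$, and let $\nu_j$ have density $F_j^-$. Equation (\ref{goal}) is preserved when $f_{n_j}^+$ and $f_{n_j}^-$ are convolved on the right with the same finite measure. Summing, we get $\tau(\bigotimes_jF_j^+)=\tau(\bigotimes_jF_j^-)$, which is (\ref{main}). Moreover, (b) and (c) give
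\begin{equation}\label{extract}
\|F_j^\pm*m_n-f_n^\pm*v\|_{L^1}\le3\eta/n,\quad n\ge4,\ \ n\equiv j\pmod3.
\end{equation}

\medskip

{\it Step 4. Nonsingularity}. Let $F=F_j^\pm$. The trivial representation needs no argument, so let $\pi$ be irreducible and nontrivial. By the Mautner phenomenon \cite{M}, no nonzero vector is fixed by all $\pi(\mathsf u_s)$. By the spectral theorem $\pi(v)^*$ is therefore injective.

Suppose that $\pi(F)^*\zeta=0$. Then $\pi(F*m_n)^*\zeta=0$ for all $n$. By (\ref{extract}) and the choice of the $h_n$, we get $\pi(v)^*\pi(h)^*\zeta=0$, and so $\pi(h)^*\zeta=0$, for all $h\in\cC_0$. By (\ref{dense}), $\pi(u)^*(\pi(\mathsf u_{-s})\zeta-\zeta)=0$ for all $u\in\cS$. Thus $\zeta$ is fixed by all $\pi(\mathsf u_s)$, and $\zeta=0$. Hence $\pi(F)$ has dense range.

To prove injectivity, note that $u^**u'$ is the image of $\tau(u\otimes u'\otimes\kappa)$ under the map $(g_1,g_2)\mapsto g_1^{-1}g_2$. Lemma \ref{l3} with $s_2=s_3=s'$ therefore gives, for $u\in\cC$, $u'\in\cS$ and $|s-s'|\ge1$,
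\begin{equation}\label{far}
\|(T_su)^**T_{s'}u'\|_{L^1}\le C_M|s-s'|^{-M}|u|_{r_0+4M}|u'|_{r_0+4M}.
\end{equation}
Put $n=j+3$, and take the type with $|I|=2$ whose slots belong to $n$ and $n+1$. These slots lie in $P_n''$. Fix $i$ and let $l\to\infty$, so that $p\to\infty$ while $u=e_{n,p}$ stays fixed. We claim that
\begin{equation}\label{lim}
p^A\,\varphi_{n,p}^**F\ \longrightarrow\ \delta_nt_n^{-4}\,u^**u*\psi_n*E_{\mathsf d_{t_n}}\quad\mbox{in }L^1.
\end{equation}
Indeed, each slot belongs to at most one $n'\equiv j\pmod 3$. The slot $p$ contributes exactly the right-hand side. By (\ref{far}), (\ref{size}) and (d), a slot $p'\ne p$ contributes at most $C_Mp^A\max(p,p')^{2r_0-21M}$. The functions $\kappa$ and $h_{n'}$ together contribute at most $C_Mp^{A-30M}$. For large $M$ the total of these bounds tends to $0$.

Now let $\pi(F)\zeta=0$, and put $\zeta'=\pi(\psi_n)\pi(\mathsf d_{t_n})\zeta$. By (\ref{lim}), $\pi(u)\zeta'=0$. Since $i$ is arbitrary, (\ref{span}) extends this to all $u\in\cC$. By (\ref{dense}), each vector $\pi(u)\zeta'$ with $u\in\cS$ is fixed by all $\pi(\mathsf u_s)$, and so it is zero. Hence $\zeta'=0$ and $\zeta=0$.

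\medskip

{\it Step 5. The absence of a shift}. The distributions $\bar\mu_j,\bar\nu_j$ are nonsingular and satisfy (\ref{main}). If some $\bar\nu_j$ were a left shift of $\bar\mu_j$, then by Lemma \ref{l2} the same would hold for $j=1$. The functions $\overline{F_1^+*m_4}$ and $\overline{F_1^-*m_4}$ would then have equal $L^1$-norms. This contradicts (\ref{gap}) and (\ref{extract}). $\Box$

\bigskip

\centerline{\bf 4. Comments}

\bigskip

By Theorem \ref{th1} the Kotlarski theorem is valid on all solvable Lie groups and on the Euclidean motion groups. It fails on ${\rm SL}(n,\R)$ and ${\rm GL}(n,\R)$ for $n\ge2$, and on the Lorentz group. Only the identity component matters: the theorem is valid on every discrete subgroup of these groups. Case $(I)$ of Theorem \ref{th2} shows that the three distributions in any counterexample are pairwise different.

The two halves of the proof differ at a definite point. In case $(II)$ of Theorem \ref{th2} the quotient $G/N$ lets us restrict (\ref{tri}) to the cosets of $N$, where dimensions can be counted. On ${\rm SL}(2,\R)$ the conjugates of $Z$ span the whole Lie algebra. This is what makes $r$ independent of $D$ in Lemma \ref{l6}$(ii)$, and Lemma \ref{l7} depends on that fact.

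Several devices used above have antecedents. Lemma \ref{l1} takes the place of the duality theorems used in \cite{Ka,S}. Reading a third measurement as a multiplication operator is an idea familiar from Y.~Hu and S.~Schennach \cite{HS}. The cancellation of an error by resonant oscillating terms is in the spirit of J.~Nash \cite{N}. Making a signed function positive by convolution goes back to I.~Ruzsa and G.~Sz\'ekely \cite{RS}.

Theorem \ref{th1} does not cover totally disconnected groups such as ${\rm SL}(2,\mathbb Q_p)$; for them we have only Theorem \ref{th2} and Proposition \ref{pr1}. We also do not know whether the distributions in Theorem \ref{th3} can be given compact supports.

\end{document}
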